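# Short Proofs for the Calculus of Intervention in Max-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sierau, Nowell and Ay showed that max-linear Bayesian networks (MLBNs) have strictly more identifiable causal effects than general structural causal models, and that their σ\*-calculus derives strictly more identifying expressions than σ-calculus. We prove both theorems as stated, from one small example that needs no positivity assumption. We also give a short proof of the soundness of σ\*-calculus, in which a coin toss between the two policies replaces the Radon–Nikodym argument and the third rule follows from the first two. The soundness theorem needs a correction: with the null sets specified in its published form, it is false even for MLBNs.

## 1 INTRODUCTION

A *structural causal model* (SCM) on a directed acyclic graph (DAG) computes each variable from its parents and an independent noise term. In a *max-linear Bayesian network* [Gissibl and Klüppelberg, 2018], the equations read

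$$X_i=\bigvee_{j\in \mathrm{pa}(i)}c_{ji}X_j\vee\epsilon_i, \tag{1.1}$$

with weights $c_{ji}\ge 0$ and independent, atom-free innovations $\epsilon_i\geq 0$. Améndola et al. [2022] found that paths with two or more colliders carry no dependence in these models, and called the resulting criterion $*$-*separation*.

The effects of interventions are usually identified with the do-calculus of Pearl [1995] or its extension to policies, the σ-calculus of Correa and Bareinboim [2020]. Both rest on $d$-separation. Sierau, Nowell and Ay [2026], cited below as SNA, substitute $*$-separation to obtain *σ\*-calculus*. Their main results are that MLBNs have additional identifiable effects and that the new calculus derives additional expressions. One example gives both.

**Example 1.1.** Let $\mathcal G$ have observed nodes $1,\dots,5$, latent nodes $l,m$, and edges

$$2\leftarrow l\to 3\leftarrow m\to 4\leftarrow 5,\qquad l\to 1\to 2 .$$

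Let the intervention $\sigma$ draw $X_1$, independently of everything else, from any fixed law $P^*$ on $[0,\infty)$. In a MLBN,

$$P(X_5\mid X_2,X_3,X_4;\sigma)=P(X_5\mid X_3,X_4;\sigma)=P(X_5\mid X_3,X_4). \tag{1.2}$$

The first equality holds because the path from 2 to 5 has two colliders. The second holds because the intervention does not reach nodes 3, 4 and 5. In a general SCM, the effect depends on whether $X_2$ receives $X_l$ directly or through $X_1$, and observation cannot always tell which.

**Theorem 3.2** (SNA, Theorem 3.6). *Some causal effect is identifiable in every MLBN on $\mathcal G$, but not in general SCMs on $\mathcal G$.*

**Theorem 5.1** (SNA, Theorem 5.3). *The identifying expressions derivable in σ-calculus form a proper subset of those derivable in σ\*-calculus.*

The examples of SNA use $*$-separation to equate conditional distributions *across two regimes*. For their Theorem 3.6 this step is taken without proof, although it is not automatic (Example 6.1). For their Theorem 5.3 it requires the strengthened Rule 2 and an equivalence condition on the policy, and non-derivability then comes from the C-tree theorem of Shpitser and Pearl [2006]. In (1.2), $*$-separation is used *within one regime*, so none of this is needed.

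We also treat the soundness of the full calculus (SNA, Theorem 4.1). That theorem is false as printed, so we prove a corrected version, Theorem 4.1 below, which gives the printed conclusion whenever one regime is absolutely continuous with respect to the other. Two short lemmas replace Appendices B and C of SNA.

We keep their idea of conditioning on the parents of the intervened nodes, and combine it with a regime indicator [Pearl, 1995, Dawid, 2002]. SNA set indicators aside because a mixture of MLBNs is not known to be Markov to $*$-separation. However, the mixture only has to satisfy $d$-separation. For indicators in measure-theoretic causal calculus, including randomized ones, see Forré [2021], Chen [2026] and Boeken and Mooij [2026].

Section 2 fixes notation. Sections 3, 4 and 5 prove additional identifiability, soundness and strictness. Section 6 shows why the correction is needed.

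## 2 PRELIMINARIES

The node set $V$ is finite and includes the latent nodes. State spaces are standard Borel. We write $\mathrm{An}(C)$ for $C$ together with its ancestors.

### 2.1 SEPARATION CRITERIA

A path is *$d$-connecting given $C$* if its colliders lie in $\mathrm{An}(C)$ and its other nodes lie outside $C$. It is *$*$-connecting* if it also has at most one collider. The absence of such paths between $A$ and $B$ is written $A\perp_d B\mid C$ or $A\perp_* B\mid C$, respectively.

A law is *$*$-Markov* if $A\perp_*B\mid C$ implies $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_C$ for all disjoint $A,B,C\subseteq V$. The same implication with $\perp_d$ holds in every SCM on a DAG, with or without densities [Lauritzen et al., 1990].

MLBNs whose innovations have support $(0,\infty)$ are $*$-Markov [Améndola et al., 2022, Theorem 5.15]. We use this result only to confirm that our examples meet the hypothesis of the calculus.

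### 2.2 INTERVENTIONS AND IDENTIFIABILITY

A *policy* $\sigma_Z$ replaces the mechanisms of the observed nodes $Z$, and may change their parents. The *idle* policy changes nothing. An effect $P(\mathbf X_A\mid\mathbf X_B;\sigma_Z)$ is *identifiable* in a class of models if, within that class, it is determined by the law of the observed variables before intervention.

### 2.3 RULES OF THE TWO CALCULI

Let $A,B,W,Z$ be disjoint sets of observed nodes. Write $G,P$ for the graph and law under $(\sigma_W,\sigma_Z)$, and $G',P'$ for those under $(\sigma_W,\sigma'_Z)$. As in SNA, a latent parent introduced by one policy is added to the other model as an independent isolated node, which preserves the Markov properties. Thus $G$ and $G'$ differ only in edges into $Z$. Let $H$ be their union.

The *child-cut* $G_{\underline Z}$ omits the edges out of $Z$, and the *parent-cut* $G_{\overline Z}$ omits those into $Z$. Let $Z(B)$ consist of the nodes of $Z$ that are not ancestors of $B$ under $\sigma_W$ alone. The rules of σ\*-calculus are as follows.

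> **Rule 1.** $P(\mathbf X_A\mid \mathbf X_B,\mathbf X_C)=P(\mathbf X_A\mid\mathbf X_C)$ if $A\perp_*B\mid C$ in $G$. Here $A,B,C$ are any disjoint sets.
>
> **Rule 2.** $P(\mathbf X_A\mid \mathbf X_Z,\mathbf X_B)=P'(\mathbf X_A\mid\mathbf X_Z,\mathbf X_B)$ if $A\perp_*Z\mid B$ in $G_{\underline Z}$ and $G'_{\underline Z}$.
>
> **Rule 3.** $P(\mathbf X_A\mid \mathbf X_B)=P'(\mathbf X_A\mid\mathbf X_B)$ if $A\perp_*Z\mid B$ in $G_{\overline{Z(B)}}$ and $G'_{\overline{Z(B)}}$.

Replacing $\perp_*$ by $\perp_d$ gives σ-calculus. We read both calculi with two conventions:

- **(C1)** $H$ is acyclic.
- **(C2)** In Rule 3, no node of $Z(B)$ is an ancestor of $B$ in $H$.

SNA use these in their Lemmas B.3 and B.12 without listing them in their theorem. Both are automatic when $Z$ is a single node, or when the policies add no parents other than new latent roots. Appendix A shows that neither can be dropped.

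For finite SCMs with a strictly positive observed law, σ-calculus is sound: any identifying expression it derives is correct [Correa and Bareinboim, 2020].

## 3 CAUSAL IDENTIFICATION IN MLBNS

We need one property of maxima. It is the "Cassiopeia" independence of Améndola et al. [2022, Examples 1.2 and 4.2], which we prove directly.

**Lemma 3.1.** *Let $L,M,R$ be independent, with $M$ real. Let $\xi=\xi(L)$ and $\zeta=\zeta(R)$ be real, with $\xi\neq\zeta$ almost surely. Put $Y_1=\xi\vee M$ and $Y_2=M\vee\zeta$. Then $L\perp\!\!\!\perp R\mid (Y_1,Y_2)$.*

*Proof.* Conditioning is local: if two σ-algebras contain an event and agree on it, their conditional probabilities agree almost surely on that event [Kallenberg, 2002, Lemma 6.2]. So we may discard the null set $\{\xi=\zeta\}$ and treat three events separately.

The event $\{Y_1>Y_2\}$ equals $\{\xi>Y_2\}$, and on it $(Y_1,Y_2)=(\xi,Y_2)$. Since $(L,\xi)$ is independent of $(R,Y_2)$, the conditional law of $(L,R)$ there is $P(L\mid\xi)\otimes P(R\mid Y_2)$. The event $\{Y_1<Y_2\}$ is symmetric.

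The event $\{Y_1=Y_2\}$ equals $\{\xi\le M,\ \zeta\le M\}$, and on it $Y_1=Y_2=M$. Given this event and $M=t$, the conditional law is $P(L\mid \xi\le t)\otimes P(R\mid\zeta\le t)$. In each case the law is a product. ∎

**Theorem 3.2.** *Let $\mathcal G$ and $\sigma$ be as in Example 1.1, and consider the effect $P(X_5\mid X_2,X_3,X_4;\sigma)$.*

*(i) It equals $P(X_5\mid X_3,X_4)$ in every MLBN on $\mathcal G$, and in every SCM on $\mathcal G$ that is $*$-Markov under $\sigma$.*

*(ii) It differs between two binary SCMs on $\mathcal G$ that have the same strictly positive observed law.*

*Proof.* (i) The variables $X_3,X_4,X_5$ are not descendants of $X_1$, so $\sigma$ preserves their joint law. This is the second equality of (1.2). The first says that $X_2\perp\!\!\!\perp X_5\mid X_3,X_4$ under $\sigma$. For a $*$-Markov model this holds because the only path from 2 to 5 has two colliders.

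In a MLBN under $\sigma$, the blocks $L=(X_l,X_1,\epsilon_2,\epsilon_3)$, $M=X_m$ and $R=(X_5,\epsilon_4)$ are independent. If $c_{m3}c_{m4}=0$, then $(X_2,X_3)$ is independent of $(X_4,X_5)$, which suffices. Otherwise set

$$\xi=(c_{l3}X_l\vee\epsilon_3)/c_{m3},\qquad \zeta=(c_{54}X_5\vee\epsilon_4)/c_{m4}.$$

These are independent and atom-free, so they differ almost surely. Lemma 3.1 applies with $Y_1=X_3/c_{m3}$ and $Y_2=X_4/c_{m4}$. The claim follows, since $X_2$ is a function of $L$ and $X_5$ is a function of $R$.

(ii) We use parity models, as do Shpitser and Pearl [2006] and SNA. Take fair bits $X_l,X_m,X_5$ and $\mathrm{Ber}(1/4)$ bits $\eta_2,\eta_4$, all independent. With $\oplus$ denoting addition modulo 2, both models have

$$X_1=X_l,\qquad X_3=X_l\oplus X_m,\qquad X_4=X_m\oplus X_5\oplus\eta_4 .$$

They differ at node 2:

$$\mathcal M_1:\ X_2=\mathbb 1\{X_1>0\}\oplus\eta_2,\qquad\qquad \mathcal M_2:\ X_2=X_l\oplus\eta_2 .$$

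Without intervention they produce the same values. The observed law is strictly positive, because $(X_1,\dots,X_5)$ is a bijective function of the five independent bits.

Now apply $\sigma$. In $\mathcal M_1$, the variables $X_2,X_3,X_4,X_5$ are independent. In $\mathcal M_2$, the vector $(X_2,X_3,X_4)$ is uniform for each value of $(\eta_2,\eta_4)$, and $X_5=X_2\oplus X_3\oplus X_4\oplus\eta_2\oplus\eta_4$. Hence

$$P(X_5=0\mid X_2=X_3=X_4=0;\sigma)=\begin{cases}1/2&\text{in }\mathcal M_1,\\ P(\eta_2=\eta_4)=5/8&\text{in }\mathcal M_2.\end{cases}\qquad ∎$$

**Remark 3.3.** The proof assumes nothing about the supports of the innovations, and $P^*$ may be a point mass. So the gain in identifiability already occurs for atomic interventions.

## 4 SOUNDNESS OF σ\*-CALCULUS

Let $Z^\circ=Z$ for Rule 2 and $Z^\circ=Z\setminus Z(B)$ for Rule 3, and put

$$T=B\cup Z^\circ\cup\mathrm{pa}_H(Z^\circ).$$

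For functions of $\mathbf X_T$, write $f\doteq f'$ if they agree outside the union of a $P$-null set and a $P'$-null set, both in $\sigma(\mathbf X_T)$. This relation is transitive, and it follows from almost sure equality under either law.

**Theorem 4.1.** *Let $P$ and $P'$ be $*$-Markov on $G$ and $G'$. Then Rule 1 holds almost surely, and Rules 2 and 3 hold with $\doteq$ as the equality.*

*If one of the two laws of $\mathbf X_T$ is absolutely continuous with respect to the other, the null sets can be taken in $\sigma(\mathbf X_Z,\mathbf X_B)$ for Rule 2 and in $\sigma(\mathbf X_B)$ for Rule 3.*

SNA assert the second conclusion without absolute continuity.

Countably many events determine a conditional law, so we fix one event $E\in\sigma(\mathbf X_A)$ throughout.

**Lemma 4.2.** *If $K\supseteq Z\cup\mathrm{pa}_H(Z)$ is disjoint from $A$, then $P(E\mid\mathbf X_K)$ and $P'(E\mid\mathbf X_K)$ have a common version.*

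*Proof.* Toss an independent fair coin $I$, and use $\sigma_Z$ if $I=0$ and $\sigma'_Z$ if $I=1$. This defines an SCM on $H$ with added edges $I\to z$ for $z\in Z$, which is a DAG by (C1).

A path from $I$ to $A$ begins either $I\to z\to\cdots$ or $I\to z\leftarrow y$. It is blocked by $K$, at $z$ in the first case and at $y$ in the second. Ordinary $d$-separation gives $\mathbf X_A\perp\!\!\!\perp I\mid\mathbf X_K$. Therefore the conditional probability of $E$ given $\mathbf X_K$ in this model is a version for both values of $I$. ∎

The next statement is Lemma B.10 of SNA. We prove it in one step, by adapting the case distinction of their Lemma B.9.

**Lemma 4.3.** *Assume the premise of Rule 2, and let $D=\mathrm{pa}_H(Z)\setminus(B\cup Z)$. Then $A\cap D=\emptyset$, and $A\perp_*D\mid B\cup Z$ in $G$ and in $G'$.*

*Proof.* An edge from $A$ into $Z$ would violate the premise, so $A\cap D=\emptyset$. Suppose that a path $\pi$ from $a\in A$ to $y\in D$ is $*$-connecting given $B\cup Z$, say in $G$. If $\pi$ has a collider $k$, let $\rho$ be a shortest directed path in $G$ from $k$ to $B\cup Z$, possibly of length zero.

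Suppose $\rho$ exists and ends at some $z\in Z$. The part of $\pi$ from $a$ to $k$, followed by $\rho$, consists of two directed paths from one node to $a$ and to $z$. They meet $B\cup Z$ only at $z$. Cutting them at their last common node gives a collider-free path from $a$ to $z$ in $G_{\underline Z}$ that avoids $B$. This contradicts the premise.

Otherwise $\pi$ avoids $Z$, and so does $\rho$ if it exists. Then $\pi$ is $*$-connecting given $B$ in both child-cuts. One of these contains an edge $y\to z$ with $z\in Z$. Appending it to $\pi$ creates no collider, which again contradicts the premise. ∎

*Proof of Theorem 4.1.* **Rule 1** is the $*$-Markov property.

**Rule 2.** Here $T=B\cup Z\cup D$, and

$$P(E\mid \mathbf X_{B\cup Z})\doteq P(E\mid\mathbf X_T)\doteq P'(E\mid\mathbf X_T)\doteq P'(E\mid\mathbf X_{B\cup Z}).$$

The outer steps are Rule 1, whose premise is Lemma 4.3. The middle step is Lemma 4.2.

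**Rule 3.** Let $S=\mathrm{An}_H(A\cup B)$. We claim that $S\cap Z(B)=\emptyset$. If not, (C2) gives a directed path in $H$ from $Z(B)$ to $A$ that avoids $B$. From its last node in $Z$ onward, it uses no edge into $Z$. That portion lies in both parent-cuts and is $*$-connecting given $B$, contrary to the premise.

Delete all nodes outside $S$. Since $S$ is closed under taking parents, this leaves two SCMs that differ only on $Z_1=Z\cap S\subseteq Z^\circ$, and it preserves the laws of $\mathbf X_S$. Both remain $*$-Markov, because a connecting path consists of ancestors of its endpoints and of the conditioning set.

By the claim, the two remaining graphs are subgraphs of the parent-cuts. So $A\perp_*Z_1\mid B$ holds in them, and hence in their child-cuts. Rules 1, 2 and 1 now give

$$P(E\mid\mathbf X_B)\doteq P(E\mid\mathbf X_{B\cup Z_1})\doteq P'(E\mid\mathbf X_{B\cup Z_1})\doteq P'(E\mid\mathbf X_B).$$

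**Null sets.** Suppose, say, that $P'\ll P$ on $\sigma(\mathbf X_T)$. Then $\doteq$ implies equality $P'$-almost surely. The set on which the two sides of a rule differ is therefore $P'$-null, and it depends only on the conditioning variables. ∎

**Remark 4.4.** In their Section 6.1, SNA propose policies that exchange an innovation and keep the rest of (1.1). If the new innovation law is absolutely continuous with respect to the old one, then $P'\ll P$, since the same map sends the innovations to $\mathbf X_V$ in both regimes. For these policies the rules hold exactly as SNA print them.

## 5 σ\*-CALCULUS DERIVES STRICTLY MORE THAN σ-CALCULUS

**Theorem 5.1.** *Every identifying expression derivable in σ-calculus is derivable in σ\*-calculus. The effect in Example 1.1 has an identifying expression in σ\*-calculus and none in σ-calculus.*

*Proof.* The first claim holds because $\perp_d$ implies $\perp_*$.

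In (1.2), the first equality is Rule 1, since $5\perp_*2\mid\{3,4\}$ under $\sigma$. The second is Rule 3 for $\sigma$ and the idle policy, with $A=\{5\}$, $B=\{3,4\}$ and $Z=Z(B)=\{1\}$. Indeed, in both parent-cuts the only path from 1 to 5 is blocked at the childless collider 2. Both regimes are MLBNs when $P^*$ is, for instance, exponential, and Theorem 3.2(i) has already verified both equalities directly.

The premises of the σ-rules involve only graphs, and the graph under $\sigma$ does not depend on $P^*$. A derivation in σ-calculus would therefore also apply when $P^*$ is a fair coin. By soundness of σ-calculus, the two finite models of Theorem 3.2(ii) would then have the same effect, which they do not. ∎

## 6 CONCLUDING REMARKS

### 6.1 LIMITATIONS

The first part of Theorem 4.1 says nothing about Rules 2 and 3 when the two laws of $\mathbf X_T$ are mutually singular. SNA avoid this through their Corollary B.4, which moves the null sets from $\sigma(\mathbf X_T)$ to the σ-algebra of the conditioning variables. That step is an instance of the intersection property of conditional independence, which can fail without positivity.

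The next two examples show that the resulting statement fails too. Both have $W=\emptyset$, $A=\{3\}$, $B=\{4,5\}$ and a single intervened node, so (C1) and (C2) hold.

**Example 6.1** (Rule 3, for two MLBNs). On $1\to4\leftarrow2\to5\leftarrow3$, take unit weights and independent standard exponential innovations. Let $Z=\{1\}$, so that $Z(B)=\emptyset$. Compare the idle policy with $X_1=X_5\vee\epsilon_1$.

Both regimes are MLBNs. The premise of Rule 3 holds, since the old path from 1 to 3 has two colliders and the new path $1\leftarrow5\leftarrow3$ is blocked at 5.

Let $J$ be the index of the largest innovation. It is uniform and independent of the largest value $M$. Up to null sets, the event $\{X_4=X_5\}$ is $\{J=2\}$ under $P$ and $\{J\in\{2,3,5\}\}$ under $P'$. In both cases $X_4=X_5=M$ on this event. So on the diagonal, the two laws of $(X_4,X_5)$ are $1/5$ and $3/5$ times the same probability measure.

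On this event, $X_3=X_5$ holds exactly when $J=3$. Hence, for almost every $t$,

$$P(X_3=t\mid X_4=X_5=t)=0,\qquad P'(X_3=t\mid X_4=X_5=t)=\tfrac13 .$$

No union of a $P$-null set and a $P'$-null set in $\sigma(X_4,X_5)$ covers this disagreement.

**Example 6.2** (Rule 2). Add the edges $1\to6\to4$ to the graph $1\to4\leftarrow2\to5\leftarrow3$, and let $Z=\{6\}$. In the child-cut, the only path from 6 to 3 has two colliders. Take independent fair bits $X_1,X_2,X_3$, with $X_4=X_1\oplus X_6\oplus X_2$ and $X_5=X_2\oplus X_3$. Compare the policies $X_6=X_1\oplus i$ for $i=0$ (idle) and $i=1$.

Since $X_4=X_2\oplus i$, each law is also generated on the subgraph with edges $1\to6$ and $4\leftarrow2\to5\leftarrow3$. No path there has two colliders, so each law is $*$-Markov on the subgraph and hence on the full graph. The vector $(X_4,X_5,X_6)$ is uniform in both regimes, but $X_3=X_4\oplus X_5\oplus i$. The two sides of Rule 2 therefore differ at every value of the conditioning variables.

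### 6.2 OUTLOOK

Example 6.1 relies on the paths $2\to4$ and $2\to5\to1\to4$ having equal weight, and Example 6.2 is not max-linear. We leave open whether, for pairs of MLBNs, the printed Rule 2 always holds and the printed Rule 3 holds for generic weights.

## A NECESSITY OF THE TWO CONVENTIONS

No proof above depends on this appendix. In both examples, $P$ and $P'$ are $*$-Markov and have the same null sets.

**Example A.1** (Rule 2 without (C1)). Let $X_0=(\theta,N)$, with $\theta$ uniform on $\{1,2\}$ and $N$ an independent standard normal variable, whose density we denote by $\phi$. Put $X_2=\theta X_1+N$ and $X_4=(X_3-N)/\theta$. Take $A=\{0\}$, $B=\{2,4\}$ and $Z=\{1,3\}$, and compare two policies:

- The idle policy draws $X_1$ from $\phi$ and sets $X_3=X_2$, with $\mathrm{pa}(3)=\{1,2\}$.
- The other draws $X_3$ from $\phi$ and sets $X_1=X_4$, with $\mathrm{pa}(1)=\{3,4\}$.

In each graph, the only path with two colliders joins the adjacent nodes 1 and 3. So $\perp_*$ and $\perp_d$ coincide, and both laws are $*$-Markov. The premise of Rule 2 holds because all parents of $Z$ lie in $B\cup Z$.

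In both regimes $X_2=X_3$ and $X_4=X_1$. The two densities of $(\theta,X_1,X_3)$ are

$$\tfrac12\,\phi(x_1)\,\phi(x_3-\theta x_1)\qquad\text{and}\qquad\tfrac12\,\theta\,\phi(x_3)\,\phi(x_3-\theta x_1).$$

The conditional odds of $\theta=2$ given $\mathbf X_{B\cup Z}$ thus differ by a factor of 2, as in the Borel–Kolmogorov paradox.

**Example A.2** (Rule 3 without (C2)). Start from nodes $1,2,3,4$ and the single edge $3\to4$. Take $A=\{1\}$, $B=\{4\}$ and $Z=\{2,3\}$, so that $Z(B)=\{2\}$. Compare the idle policy with one that creates the chain $1\to2\to3\to4$. Let each variable be the sum of its parents and independent standard normal noise.

There are no colliders, so both laws are $*$-Markov. Node 1 is isolated in both parent-cuts, so the premise of Rule 3 holds. Yet $X_1$ and $X_4$ are independent under $P$ and correlated under $P'$.
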